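# Characterizing the Closed-Loop Performance of Dynamic Mode Decomposition: Stability and Minimax Optimality for Linear Plants under White Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic mode decomposition with control (DMDc) supplies low-order models for feedback design. We prove that the linear quadratic regulator (LQR) of the unmodified DMDc model stabilizes the full plant, with excess cost at most proportional to the truncation threshold. The plant is linear and may be unstable, non-normal and driven by process noise. The data are one sufficiently long stationary record of the full state under a stabilizing feedback plus white excitation. The threshold must be small but above the statistical noise level. Constants depend on norm bounds and on the stability margin of the experiment, but not on the state dimension. With $q$ inputs, $m$ samples and state covariance eigenvalues decaying like $(j/q)^{-\alpha}$, $\alpha>1$, a suitable threshold gives excess cost of order $q(q/m)^{\alpha/(\alpha+1)}$. No method attains a better worst-case order. For stable plants identified in open loop, input-constrained predictive control on the same model is globally exponentially stabilizing. An example shows that white excitation cannot be weakened to persistent excitation.

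## 1. Introduction

Dynamic mode decomposition fits linear dynamics to snapshots through a truncated singular value decomposition (SVD) (Schmid, 2010). Its extension to actuated systems, DMDc (Proctor et al., 2016), needs no full-order model and can run with far fewer snapshots than states. In practice, a controller is designed on the reduced model and then connected to the plant.

Lu, Shin and Zavala (2020) began the error analysis of this procedure. For stable, noise-free plants they bound the prediction error in terms of the truncation orders and the sample size. Their proof takes the stability of the identified model as given, and their constants come without rates. They leave tighter bounds, the effect of the input, and model predictive control (MPC) to future work. Stability is a real obstacle. Orthogonal projection can make a stable matrix unstable (Embree, 2018), DMD models may need to be stabilized afterwards (Benner et al., 2017), and DMD-based regulators can fail on the plant (Sashittal and Bodony, 2019).

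Existing closed-loop theory covers other situations. Lorenzetti and Pavone (2019) and Trélat et al. (2019) reduce a known model. Werner and Peherstorfer (2022) use a number of samples that scales with the exact minimal order. The certainty-equivalence bounds of Mania et al. (2019) and Simchowitz and Foster (2020) require a model close to the plant in operator norm.

The closest work is Perdomo et al. (2021), which bounds the excess LQR cost, independently of dimension, by a covariance-weighted Hilbert–Schmidt error. It also needs a small operator-norm error, supplied by a warm start or an alignment condition. A low-order model cannot meet that requirement when the plant matrix has many large singular values.

This paper shows that DMDc needs no such closeness when it is run on a long, stationary, white-excited record. The key observation is that *each SVD truncation dissipates an energy defined by the data, by an amount that controls the discarded vector*. This gives the model a stability margin independent of its order (Theorem 1). At small thresholds, controllers designed on the model then work on the plant (Theorem 2). The resulting LQR rate is minimax optimal in both $m$ and $q$ over classes defined by the covariance spectrum (Theorem 3 and Corollary 2).

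Section 2 describes the algorithm, Section 3 contains the analysis, Section 4 gives three analytical case studies, and Section 5 concludes.

## 2. DMD with Control (DMDc)

Consider the plant
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^q,\tag{1}$$
where the process noise has covariance $W\succeq0$. The data are generated with
$$u_k=F_0x_k+v_k,\tag{2}$$
where $v_k$ is the excitation. The algorithm does not use $F_0$, and for a stable plant one may take $F_0=0$. Put $\omega_k=(x_k,u_k)$, $\Theta=[A\ B]$ and
$$\Omega=[\omega_0\ \cdots\ \omega_{m-1}],\qquad Y=[x_1\ \cdots\ x_m].$$

Fix a threshold $\lambda\in(0,1]$. Let $s$ and $r$ count the singular values of $\Omega$ and $Y$ that exceed $\sqrt{m\lambda}$. Let $\Omega_s$ be the rank-$s$ truncation of $\Omega$, and let $U_r$ hold the leading $r$ left singular vectors of $Y$. DMDc returns $\tilde x_{k+1}=\tilde A\tilde x_k+\tilde Bu_k$, where
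$$\hat\Theta=[\hat A\ \hat B]=Y\Omega_s^\dagger,\qquad \tilde A=U_r^T\hat AU_r,\qquad \tilde B=U_r^T\hat B.\tag{3}$$

For the analysis we embed this system in $\mathbb R^n$:
$$\bar A=U_r\tilde AU_r^T,\qquad \bar B=U_r\tilde B,\qquad \bar\Theta=[\bar A\ \bar B],\qquad D=\Theta-\bar\Theta.\tag{4}$$
We call $(\bar A,\bar B)$ *the model*. It is the orthogonal direct sum of $(\tilde A,\tilde B)$ and a zero system.

Write $\hat\Gamma=\Omega\Omega^T/m$ and $\hat P=YY^T/m$. Their spectral projectors for the interval $(\lambda,\infty)$ are denoted $\Pi_s$ and $\Pi_r=U_rU_r^T$.

## 3. Closed-Loop Performance of DMDc

### 3.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For $K\ge1$, call a matrix $M$ *$K$-stable* if $\|(zI-M)^{-1}\|\le K$ for all complex $|z|\ge1$. A Neumann series extends this bound, doubled, to $|z|\ge1-1/(2K)$. Cauchy's formula then gives $\|M^k\|\le2K(1-1/(2K))^k$. Conversely, $M$ is $K$-stable whenever $\sum_k\|M^k\|\le K$.

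*Assumption 1.* For some $\kappa\ge4$, the matrix $A_0=A+BF_0$ is $\kappa$-stable and $\|B\|,\|F_0\|,\|W\|\le\kappa$.

*Assumption 2.* The record is stationary, and $w_k=W^{1/2}\xi_k$. The vectors $(v_k,\xi_k)$ are i.i.d. with independent entries. Each entry $X$ has mean zero and variance one, and satisfies $\mathbb Ee^{tX}\le e^{t^2/2}$ for all real $t$.

Assumption 2 covers Gaussian and random binary excitation. No controllability, spectral gap or lower bound on $W$ is assumed. Unless stated otherwise, $C,c>0$ and $\rho\in(0,1)$ depend only on $\kappa$ and may change between occurrences. In particular, $\|\Theta\|\le C$.

The covariances $P$ of $x_k$ and $\Gamma$ of $\omega_k$ satisfy
$$P=A_0PA_0^T+BB^T+W,\qquad \Gamma=T\begin{bmatrix}P&0\\0&I\end{bmatrix}T^T,\qquad T=\begin{bmatrix}I&0\\F_0&I\end{bmatrix}.\tag{5}$$
Here $\|P\|\le C$ and $\|T\|,\|T^{-1}\|\le1+\kappa$. With $p_1\ge p_2\ge\cdots$ the eigenvalues of $P$, define the effective dimension
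$$d=q+\sum_j\frac{p_j}{p_j+\lambda}.\tag{6}$$
For $\delta\in(0,1)$ put $\ell=\log(em/(\lambda\delta))$. Our requirements on the record length and threshold are
$$m\ge C_0\,\ell\,(d+\ell),\qquad m\lambda\ge C_0\|W\|\big(d+\log(1/\delta)\big).\tag{7}$$

We use three published inequalities. For the first two, let $\hat S$ be the sample covariance of $m'$ i.i.d. linear images of vectors with independent entries as in Assumption 2. Suppose their covariance is $S\preceq I$. For $t\ge1$, each statement below holds with probability at least $1-e^{-t}$.

- **(I1)** $\|\hat S-S\|\le C(\sqrt h+h)$, where $h=(\operatorname{tr}S+t)/m'$ and $C$ is absolute (Koltchinskii and Lounici, 2017).
- **(I2)** $\operatorname{tr}\hat S\le2\operatorname{tr}S+3t/m'$ (Hsu et al., 2012).
- **(I3)** Let the columns $\zeta_k$ of $Z$ be predictable and the adapted scalars $X_k$ be conditionally 1-sub-Gaussian. Then $|(mI+ZZ^T)^{-1/2}\sum_kX_k\zeta_k|^2\le\log\det(I+ZZ^T/m)+2t$ (Abbasi-Yadkori et al., 2011, Theorem 1).

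**Lemma 1.** *Let Assumptions 1 and 2 hold, let $\eta\in(0,1/2]$, and put $\Xi=[\xi_0\ \cdots\ \xi_{m-1}]$. If (7) holds with a sufficiently large $C_0=C_0(\kappa,\eta)$, then with probability at least $1-\delta$,*
$$\pm(\hat\Gamma-\Gamma)\preceq\eta(\Gamma+\lambda I),\qquad \pm(\hat P-P)\preceq\eta(P+\lambda I),\tag{8}$$
$$\|W^{1/2}\Xi\,\Omega^T(\Gamma+\lambda I)^{-1/2}\|\le\eta m\sqrt\lambda.\tag{9}$$

**Proof.** Let $Z$ have columns $\zeta_k=(\Gamma+\lambda I)^{-1/2}\omega_k$. By (5), their covariance $S$ satisfies $S\preceq I$ and $\operatorname{tr}S\le Cd$. Put $\eta_1=\eta/6$.

Write $x_k=x_k'+A_0^{L-1}x_{k-L+1}$. Define $\zeta_k'$, $Z'$ and $S'$ using $T(x_k',v_k)$ in place of $\omega_k$. Then $\zeta_k'$ depends only on the noise and excitation at times $k-L+1,\dots,k$, and it is independent of $\zeta_k-\zeta_k'$.

Since $\operatorname{tr}P\le Cd\le Cm$, some $L\le C(\kappa,\eta)\ell$ gives
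$$\mathbb E|\zeta_k-\zeta_k'|^2\le C\rho^{2L}m/\lambda\le\eta_1^2\delta/10.$$
Hence $0\preceq S-S'\preceq\eta_1I$. By Markov's inequality, $\|Z-Z'\|_F\le\eta_1\sqrt m$ except with probability $\delta/10$.

Each residue class modulo $L$ contains at least $m/(2L)$ i.i.d. vectors $\zeta_k'$. Apply (I1) and (I2) to every class with $t=\log(20L/\delta)$, and take the weighted average. By (7), except with probability $\delta/10$,
$$\|Z'Z'^T/m-S'\|\le\eta_1,\qquad \|Z'\|_F^2\le Cmd.$$
It follows that $\|ZZ^T/m-S\|\le6\eta_1$ and $\|Z\|_F^2\le Cmd$. This proves the first part of (8). The same argument applied to $(P+\lambda I)^{-1/2}x_{k+1}$ proves the second.

For a fixed unit vector $a$, apply (I3) with $X_k=a^T\xi_k$. On the preceding event, $ZZ^T\preceq2mI$ and $\log\det(I+ZZ^T/m)\le Cd$. Thus $|Z\Xi^Ta|^2\le Cm(d+t)$, outside a further event of probability $e^{-t}$.

For $i\ge0$, consider the spectral subspace of $W$ for $(2^{-i-1}\|W\|,2^{-i}\|W\|]$, and let $n_i$ be its dimension. Its unit sphere has a $1/2$-net of at most $5^{n_i}$ points. Use $t_i=n_i\log5+\log(2^{i+2}/\delta)$ on that net. Outside an event of probability $\delta/2$,
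$$\|W^{1/2}\Xi Z^T\|^2\le Cm\sum_i2^{-i}\|W\|(d+t_i)\le Cm\big[\operatorname{tr}W+\|W\|(d+\log(1/\delta))\big].$$
Finally, $W\preceq P$ implies $\operatorname{tr}W\le(\|W\|+\lambda)d$. So (7) gives (9). ∎

For $Q\succ0$ and complex $y$, define the energy $\|y\|_Q^2=y^*Q^{-1}y$. The next lemma shows that truncation dissipates this energy, up to a small relative error.

**Lemma 2.** *Let $Q\succ0$, $\hat Q\succeq0$ and $\theta\in(0,1]$ satisfy*
$$\hat Q\preceq(1+\theta)Q,\qquad Q\preceq(1+\theta)(\hat Q+\theta\lambda I).$$
*Let $\Pi$ be the spectral projector of $\hat Q$ for $(\lambda,\infty)$. Then for every $y$,*
$$\|\Pi y\|_Q^2+\frac{|y-\Pi y|^2}{\lambda}\le(1+\theta)^3\|y\|_Q^2,\qquad \lambda\|\Pi y\|_Q^2\le2|\Pi y|^2.\tag{10}$$

**Proof.** Put $f=(\hat Q^\dagger)^{1/2}\Pi y$, so that $\Pi y=\hat Q^{1/2}f$ and $\lambda|f|^2\le|\Pi y|^2$. The first hypothesis gives $\|\Pi y\|_Q^2\le(1+\theta)|f|^2$, which proves the second claim.

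Every eigenvalue $t$ of $\hat Q$ obeys $t+\theta\lambda\le(1+\theta)\max(t,\lambda)$. The second hypothesis therefore gives
$$(1+\theta)^2\|y\|_Q^2\ge|f|^2+|y-\Pi y|^2/\lambda,$$
and the first claim follows. ∎

### 3.2 Stability and Error Dynamics of the DMDc Model

Truncation along the eigenvectors of an exact Gramian inherits a Lyapunov inequality (Pernebo and Silverman, 1982; Redmann and Pontes Duff, 2021). An inequality with no margin can be destroyed by sampling error. We obtain a margin by also tracking the energy that truncation removes.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let (7) hold with a sufficiently large $C_0=C_0(\kappa)$. With probability at least $1-\delta$:*

*(a) $r,s\le Cd$;*

*(b) $\|\bar\Theta\|\le C$, and $\bar A_0=\bar A+\bar BF_0$ is $C$-stable;*

*(c) $\|D\Gamma^{1/2}\|\le C\sqrt\lambda$.*

**Proof.** We work on the event of Lemma 1. The value of $\eta$ is fixed below in terms of $\kappa$, and the constants $C$ in this proof do not depend on it.

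(a) By (8), $\Gamma$ has at least $s$ eigenvalues above $\lambda/3$, and $P$ has at least $r$. The claim follows from (5) and (6).

(b) We have $\hat\Theta=\Theta\Pi_s+E$ with $E=m^{-1}W^{1/2}\Xi\Omega^T\hat\Gamma^\dagger\Pi_s$. Since
$$\hat\Gamma^\dagger\Pi_s\preceq2(\hat\Gamma+\lambda I)^{-1}\preceq4(\Gamma+\lambda I)^{-1},$$
inequality (9) gives $\|E(\Gamma+\lambda I)^{1/2}\|\le4\eta\sqrt\lambda$. Therefore
$$\|E\|\le4\eta,\qquad \|E\Gamma^{1/2}\|\le4\eta\sqrt\lambda,\qquad \|\bar\Theta\|\le\|\hat\Theta\|\le C.\tag{11}$$

*Step 1: the energies.* Let $H=\sum_{k\ge0}A_0^k(A_0^k)^T$, so that $I\preceq H\preceq CI$. Put $\mu=(1+\kappa)^2\eta\lambda$ and
$$P'=P+\mu H,\qquad \Gamma'=T\operatorname{diag}(P',I)T^T.$$
Then $\Theta\Gamma'\Theta^T=A_0P'A_0^T+BB^T\preceq P'$. Consequently
$$\|\Theta\omega\|_{P'}\le\|\omega\|_{\Gamma'},\qquad \|(x,F_0x)\|_{\Gamma'}=\|x\|_{P'}.\tag{12}$$

From (8), $\eta\lambda I\preceq\mu TT^T$ and $\lambda\le1$, we obtain
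$$\hat\Gamma\preceq(1+\eta)\Gamma+\mu TT^T\preceq(1+C\eta)\Gamma',$$
$$\Gamma'\preceq\Gamma+C\eta\lambda I\preceq(1+2\eta)(\hat\Gamma+C\eta\lambda I).$$
The analogous bounds hold for $\hat P$ and $P'$. For small $\eta$, Lemma 2 thus applies to both pairs with $\theta=C\eta$. Put $\beta=(1+\theta)^3$.

*Step 2: the discarded vectors.* Let $|z|\ge1$, let $x$ be a complex vector in the range of $\Pi_r$, and put $h=(zI-\bar A_0)x$. Define
$$\omega=(x,F_0x),\quad a=(I-\Pi_s)\omega,\quad y=\Theta\Pi_s\omega,\quad b=(I-\Pi_r)y,\quad g=h+\Pi_rE\omega.$$
The vectors $a$ and $b$ are those discarded by the two SVDs. The vector $g$ lies in the range of $\Pi_r$. Since $\bar A_0x=\Pi_r\hat\Theta\omega$,
$$\Pi_ry=zx-g,\qquad (zI-A_0)x=g-\Theta a-b.\tag{13}$$

Apply the first inequality of (10) to $\omega$ and to $y$, and join the results using (12):
$$\|zx-g\|_{P'}^2+\frac{|a|^2+|b|^2}{\lambda}\le\beta^2\|x\|_{P'}^2.$$
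Because $|z|\ge1$, we have $\|zx-g\|_{P'}^2\ge\|x\|_{P'}^2-2\|x\|_{P'}\|g\|_{P'}$. Multiply by $\lambda$ and apply the second inequality of (10) to $x$ and $g$. The threshold cancels:
$$|a|^2+|b|^2\le C\eta|x|^2+4|x||g|.\tag{14}$$

*Step 3: the resolvent.* Since $A_0$ is $\kappa$-stable, (13) and (14) give
$$|x|^2\le C\big(|g|^2+|x||g|+\eta|x|^2\big).$$
For small $\eta$ this implies $|x|\le C|g|$. By (11), $|g|\le|h|+C\eta|x|$. We now fix $\eta=\eta(\kappa)$ small enough to conclude that $|x|\le C|h|$.

Thus $zI-\bar A_0$, restricted to the range of $\Pi_r$, has an inverse $R(z)$ of norm at most $C$. Since $\bar A_0$ maps into that range, the inverse on the whole space is $z^{-1}(I+R(z)\bar A_0)$. This proves (b).

(c) Decompose
$$D=(I-\Pi_r)\Theta+\Pi_r\big(\Theta(I-\Pi_s)-E\big)+\Pi_r\hat\Theta\operatorname{diag}(I-\Pi_r,0).$$
By (8), both $\|(I-\Pi_r)P^{1/2}\|^2$ and $\|(I-\Pi_s)\Gamma^{1/2}\|^2$ are at most $3\lambda$. Together with $\Theta\Gamma\Theta^T\preceq P$ and (11), this bounds each term, multiplied by $\Gamma^{1/2}$, by $C\sqrt\lambda$. ∎

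Part (c) alone would not make a model safe for control. The scalar plant $(A,B)=(0,\sigma)$, with $W=F_0=0$, and the model $(2,\sigma)$ have weighted error $2\sigma$. Yet as $\sigma\to0$, the LQR gain of that model moves the pole of the plant to $-3/2$. Part (b) excludes such models.

To pass from one-step errors to trajectories, identify a matrix sequence $M=(M_k)$ with $\sum_kM_kz^{-k}$, and let $M^*$ be its adjoint on the unit circle. Define
$$\|M\|_1=\sum_k\|M_k\|,\qquad \|M\|_2^2=\sum_k\|M_k\|_F^2,\qquad \|M\|_c^2=\Big\|\sum_kM_kM_k^T\Big\|.$$
Note that $\|M\|_c=\max_{|y|=1}\|y^TM\|_2$. Expanding one factor into its coefficients gives
$$\begin{aligned}\|MM'\|_c&\le\min\{\|M\|_1\|M'\|_c,\ \|M\|_c\|M'\|_1\},\\ \|M^*M'\|_2&\le\min\Big\{\|M\|_1\|M'\|_2,\ \|M'\|_c\sum_k\|M_k\|_F\Big\}.\end{aligned}\tag{15}$$

Fix a disturbance covariance $0\preceq\Sigma\preceq W+BB^T$. This allows for both process and actuator noise. Let $G_F=[G_F^v\ G_F^\xi]$ be the impulse response from $(v,\xi)$ to $\omega$ when the plant is run with $u=Fx+v$ and $w=\Sigma^{1/2}\xi$. Define $\bar G_F$ likewise for the model.

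A plant trajectory is a model trajectory with the additional disturbance $D\omega_k$. Hence
$$G_F-\bar G_F=\begin{bmatrix}I\\F\end{bmatrix}(zI-\bar A-\bar BF)^{-1}DG_F.\tag{16}$$
By (5), $\sum_k(G_{F_0})_k(G_{F_0})_k^T\preceq2\Gamma$. Theorem 1 therefore gives the first bound below. It also bounds the $k$th coefficient of $DG_{F_0}$ by $C\min(\sqrt\lambda,\rho^k)$, which gives the second:
$$\|DG_{F_0}\|_c\le C\sqrt\lambda,\qquad \|DG_{F_0}\|_1\le C\varepsilon,\qquad \varepsilon:=\sqrt\lambda\log(2/\lambda).\tag{17}$$

**Corollary 1.** *On the event of Theorem 1, run the plant and the model from rest and without noise, each under (2) with the same arbitrary signal $v$. Then $e_k=x_k-U_r\tilde x_k$ satisfies*
$$\sup_k|e_k|\le C\min\Big\{\sqrt\lambda\,\|v\|_{\ell^2},\ \varepsilon\sup_k|v_k|\Big\}.$$

**Proof.** By (15)–(17) and Theorem 1(b), the response from $v$ to $e$ has $\|\cdot\|_c\le C\sqrt\lambda$ and $\|\cdot\|_1\le C\varepsilon$. These norms bound its $\ell^2\to\ell^\infty$ and $\ell^\infty\to\ell^\infty$ gains. ∎

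### 3.3 Controllers Designed on the DMDc Model

A causal, possibly nonlinear, state feedback law has *gain $\gamma$* on a system if, starting from rest,
$$\sum_{k\le t}|\omega_k|^2\le\gamma^2\sum_{k\le t}|w_k|^2$$
for every disturbance sequence $w$ and every $t$. We consider two standard designs.

*LQR.* Let $\tilde F$ be the optimal gain of $(\tilde A,\tilde B)$ for the stage cost $|\tilde x|^2+|u|^2$, and put $\hat F=\tilde FU_r^T$. Let $J_\Sigma(F)=\|G_F^\xi\|_2^2$ be the stationary mean of $|x|^2+|u|^2$ on the plant, with $J_\Sigma(F)=\infty$ if $F$ is not stabilizing. Let $F_\star$ be the LQR gain of the full plant.

*MPC* (Rawlings and Muske, 1993). Fix a horizon $N\ge1$ and a closed set $\mathcal U\ni0$. From $\tilde x_0=U_r^Tx$, minimize $\sum_{j\ge0}(|\tilde x_j|^2+|u_j|^2)$ over $u_0,\dots,u_{N-1}\in\mathcal U$, with $u_j=0$ afterwards. Apply the first input of a minimizer, breaking ties by a fixed rule.

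We can now state the main theorem.

**Theorem 2.** *On the event of Theorem 1, the following hold.*

*(a) A feedback law with gain $\gamma\le c/\varepsilon$ on the model has gain $C\gamma$ on the plant.*

*(b) If $\lambda\le c$, then $\tilde F$ exists and $A+B\hat F$ is $C$-stable. Moreover, for every $0\preceq\Sigma\preceq W+BB^T$,*
$$J_\Sigma(\hat F)-J_\Sigma(F_\star)\le C\lambda\,\min\{q+\operatorname{tr}W,\ q\log(2/\lambda)\}.\tag{18}$$

*(c) If $F_0=0$ and $\lambda\le c$, then for every $N$ and $\mathcal U$ the MPC law has gain $C$ on the plant. Without disturbances, $|x_k|\le C\rho^k|x_0|$ for every $x_0\in\mathbb R^n$.*

**Proof.** *Step 1: small gain.* Take a closed-loop plant trajectory from rest with disturbance $w$, and put $v=u-F_0x$. Use $\ell^2$ norms on $[0,t]$. By (17) and the stability of $A_0$,
$$\|D\omega\|\le C\varepsilon\|v\|+C\|w\|\le C\varepsilon\|\omega\|+C\|w\|.$$
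The same sequence is a closed-loop model trajectory with disturbance $w+D\omega$. Hence $\|\omega\|\le C\gamma\|w\|+C\gamma\varepsilon\|\omega\|$, which proves (a).

*Step 2: stability of LQR and MPC.* By the direct-sum structure of (4), either design gives the same law $\phi$ whether it is computed for $(\tilde A,\tilde B)$ or for $(\bar A,\bar B)$. Let $V$ be its optimal cost for $(\bar A,\bar B)$.

By Theorem 1(b), the model is stabilizable, and the feasible policy $u=F_0x$ costs at most $C|x|^2$. The Bellman equation for LQR, or the shifted input sequence for MPC, then gives
$$|x|^2+|\phi(x)|^2+V(\bar Ax+\bar B\phi(x))\le V(x)\le C|x|^2.$$

The function $\sqrt V$ is $C$-Lipschitz. For LQR it is a norm. For MPC it is a minimum, over input sequences, of norms of affine functions of $x$. Their common linear part is the free response of the $C$-stable matrix $\bar A$.

Along disturbed model trajectories we therefore have
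$$\sqrt{V(x_{k+1})}\le\rho\sqrt{V(x_k)}+C|w_k|,\qquad |\omega_k|\le\sqrt{V(x_k)}.$$
So $\phi$ has gain $C$ on the model. By (a), it has gain $C$ on the plant when $\lambda\le c$.

An impulse in $w$ can create any initial state. Thus every undisturbed closed-loop plant trajectory satisfies $\sum_{j\ge k}|x_j|^2\le C|x_k|^2$ for all $k$. These tail sums consequently decay geometrically. This proves (c) and the stability claim in (b). Also $\|\hat F\|\le C$, and $\bar A+\bar B\hat F$ is $C$-stable.

*Step 3: accuracy in the new loop.* Write $G=G_{\hat F}$, $\bar G=\bar G_{\hat F}$ and $\Delta=G-\bar G$. As in Perdomo et al. (2021, Lemma 2.1), we use the fact that a change of feedback acts through the excited input channel. Precisely, $G=G_{F_0}\Psi$, where $\Psi$ maps $(v,\xi)$ to $(v+(\hat F-F_0)x,\xi)$. Step 2 gives $\|\Psi\|_1\le C$. By (15)–(17),
$$\|\Delta\|_c\le C\sqrt\lambda.\tag{19}$$

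*Step 4: excess cost.* Put $K=(F_\star-\hat F)(zI-A-BF_\star)^{-1}\Sigma^{1/2}$, which is strictly causal and square summable. Then
$$G_{F_\star}^\xi=G^\xi+G^vK,\qquad K=[-\hat F\ \ I]\,G^vK.$$
The second identity gives $\|G^vK\|_2\ge c\|K\|_2$.

For real $t$, each column of $\bar G^\xi+t\bar G^vK$ is a model trajectory whose state at time one does not depend on $t$. Since $\hat F$ is optimal for the model, $\langle\bar G^\xi,\bar G^vK\rangle=0$. Define
$$\Lambda=(G^v)^*G^\xi-(\bar G^v)^*\bar G^\xi=(\Delta^v)^*G^\xi+(\bar G^v)^*\Delta^\xi.$$
Then
$$J_\Sigma(\hat F)-J_\Sigma(F_\star)=-2\langle\Lambda,K\rangle-\|G^vK\|_2^2\le C\|\Lambda\|_2^2.$$

By stability, $\sum_k\|\bar G_k^v\|_F\le C\sqrt q$ and $\sum_k\|G_k^\xi\|_F\le C\sqrt{\operatorname{tr}\Sigma}$. Since $\operatorname{tr}\Sigma\le\operatorname{tr}W+Cq$, (15) and (19) give $\|\Lambda\|_2^2\le C\lambda(q+\operatorname{tr}W)$.

Alternatively, $\Delta_k^v$ has $q$ columns and norm at most $C\min(\sqrt\lambda,\rho^k)$. Hence
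$$\|(\Delta^v)^*G^\xi\|_2^2\le C\|\Delta^v\|_2^2\le Cq\lambda\log(2/\lambda).$$
The other term of $\Lambda$ has squared norm at most $Cq\lambda$, so (18) follows. ∎

The bound (18) scales with the threshold $\lambda$. A bound through the Hilbert–Schmidt prediction error would in general involve the sum of all discarded eigenvalues. This difference is what produces the optimal rate below.

### 3.4 Minimax Optimality

Lower bounds for learning LQR in fixed dimension are known (Lee et al., 2023). We need one that tracks the covariance spectrum, and we obtain it by embedding a regression problem in a plant.

For $n_g\ge q$, $\nu\in(0,1]$ and $M\in\mathbb R^{q\times n_g}$, let $x=(y,g)$ and
$$y_{k+1}=Mg_k+u_k+w_k^y,\qquad g_{k+1}=w_k^g,\tag{20}$$
with Gaussian noise of covariance $W=\operatorname{diag}(I_q,\nu I_{n_g})$. If $\|M\|\le1$, Assumption 1 holds with $F_0=0$ and $\kappa=4$. Under Assumption 2, $P=\operatorname{diag}(2I+\nu MM^T,\nu I)$.

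**Theorem 3.** *For every rule that maps the record $(\Omega,Y)$ to a gain $F$, there is a plant (20) with $\|M\|\le1$ on which, with probability at least $1/2$,*
$$J_W(F)-J_W(F_\star)\ge c\,q\min\{\nu,\ n_g/m\}.$$
*Here $c$ is an absolute constant.*

**Proof.** For a stabilizing $F=[F_y\ F_g]$, completing the square gives
$$J_W(F)=q+n_g\nu+\tfrac\nu2\|M\|_F^2+2\,\mathbb E|u_k+Mg_k/2|^2.$$
Thus $F_\star=[0\ \ {-M/2}]$. Since $g_k$ is independent of $y_k$, the excess cost is at least $\frac\nu2\|M+2F_g\|_F^2$.

Give the entries of $M$ independent $\mathcal N(0,1/(256n_g))$ priors. The standard bound on the norm of a Gaussian matrix gives
$$\mathbb E\|M\|\le\frac{\sqrt q+\sqrt{n_g}}{16\sqrt{n_g}}\le\frac18,$$
so $\Pr(\|M\|>1)\le1/8$.

Reveal $g_{-1}$ and $u_{-1}$ in addition to the record. All information about $M$ is then carried by the pairs $(g_k,Mg_k+w_k^y)$ for $-1\le k<m$. The posterior rows of $M$ are independent Gaussians with covariance
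$$\Big(256n_gI+\sum_kg_kg_k^T\Big)^{-1}.$$

With probability at least $7/8$, $\sum_k|g_k|^2\le16mn_g\nu$. In that case at least half of the eigenvalues of $\sum_kg_kg_k^T$ are at most $32m\nu$. Shifting a centered Gaussian scalar can only increase its modulus stochastically. Conditionally on the data, $\|M+2F_g\|_F^2$ therefore stochastically dominates $\chi_j^2/(256n_g+32m\nu)$ for some integer $j\ge qn_g/2$.

Chernoff's bound gives $\Pr(\chi_j^2\le j/200)\le(e/200)^{j/2}<1/8$. With joint probability at least $5/8$, then, $\|M\|\le1$ and the excess cost is at least
$$\frac{qn_g\nu}{800(256n_g+32m\nu)}\ge c\,q\min\{\nu,n_g/m\}.$$
Averaging over the prior yields the required $M$. ∎

Consider plants and experiments of arbitrary dimension $n$ that satisfy Assumptions 1 and 2 with given $\kappa$ and $q$. For $\alpha>1$, let $\mathcal C_\alpha$ consist of those with $p_j\le\kappa\lceil j/q\rceil^{-\alpha}$ for all $j$. Let $\mathcal C_1$ consist of those with $\operatorname{tr}P\le\kappa q$.

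**Corollary 2.** *Fix $\alpha\ge1$ and $\delta\in(0,1/2)$, and let constants depend on $(\kappa,\alpha,\delta)$. Suppose $m\ge Cq\log^2(em)$, and put $\lambda_m=(q/m)^{\alpha/(\alpha+1)}$.*

*(a) Run DMDc with $\lambda$ a suitable constant multiple of $\lambda_m$. On every member of $\mathcal C_\alpha$, with probability at least $1-\delta$, the gain $\hat F$ is stabilizing and*
$$J_W(\hat F)-J_W(F_\star)\le Cq\lambda_m.$$

*(b) Every rule that maps the record to a gain has, on some member of $\mathcal C_\alpha$, excess cost at least $cq\lambda_m$ with probability at least $1/2$.*

**Proof.** (a) On $\mathcal C_\alpha$ we have $\operatorname{tr}W\le\operatorname{tr}P\le Cq$ and $d\le Cq\lambda^{-1/\alpha}$. For $\lambda\ge\lambda_m$, the latter is at most $Cm\lambda_m$. The second condition of (7) therefore holds when $\lambda/\lambda_m$ is a large constant.

Moreover, $\ell\le C\log(em)$ and $\lambda_m\le\sqrt{q/m}$. The assumption on $m$ thus gives the first condition of (7), as well as $\lambda\le c$. Apply (18).

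(b) In (20), take $i=\lceil(m/q)^{1/(\alpha+1)}\rceil$, $n_g=qi$ and $\nu=(i+1)^{-\alpha}$. The first $q$ eigenvalues of $P$ are at most 3 and the others equal $\nu$, so these plants lie in $\mathcal C_\alpha$. Also $\min\{\nu,n_g/m\}\ge3^{-\alpha}\lambda_m$. Apply Theorem 3. ∎

The exponent is that of scalar kernel regression (Caponnetto and De Vito, 2007). The competing rules in (b) may use full-order models and unlimited computation. On these classes, reducing the model by DMDc costs at most a constant factor in worst-case control performance.

## 4. Case Studies

**Stable plants without noise.** Let $F_0=0$ and $W=0$, which is the setting of Lu et al. (2020), now with white excitation. For every $L$, the matrix $P$ is the sum of a matrix of rank at most $qL$ and a positive semidefinite matrix of trace at most $Cq\rho^{2L}$. Hence $d\le Cq\log(2/\lambda)$.

Once $m\ge Cq\log^2(em/\delta)$, condition (7) admits $\lambda=\exp(-c\sqrt{m/q})$. The prediction error of Corollary 1 then decays exponentially in $\sqrt{m/q}$, uniformly in time and in $n$, and constrained MPC stabilizes the plant.

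**A non-normal transport plant.** Let $A$ be the $n\times n$ lower shift with weights alternating between $2$ and $1/8$, starting with $2$. Let $B$ be the first coordinate vector, $F_0=0$ and $\operatorname{tr}W\le1$. Since $\|A\|=2$ and $\|A^2\|\le1/4$, the matrix $A$ is 4-stable and $\operatorname{tr}P\le11$.

For every $n$, Corollary 2 gives excess cost $O(m^{-1/2})$ with order $r=O(\sqrt m)$. However, $\|A-\bar A\|\ge2=\|A\|$ whenever $r<\lfloor n/2\rfloor$. In operator norm the model is no better than the zero matrix, so guarantees based on operator-norm closeness do not apply to it.

**Colored excitation.** Under-parametrized least-squares models can be unstable when the input is colored (Söderström and Stoica, 1981). The next result shows that this effect can defeat DMDc-based control at arbitrarily small thresholds.

**Proposition 1.** *There exist $\kappa$ and a stationary Gaussian excitation, with spectral density bounded above and away from zero, that have the following property. For every sufficiently small $\lambda$, there is a plant satisfying Assumption 1 with $F_0=0$ and $W=0$ such that, almost surely for all large $m$, both $\tilde A$ and $A+B\hat F$ are unstable.*

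**Proof.** Let $u_k=-\psi u_{k-2}+\sqrt{1-\psi^2}\,X_k$, with $0<\psi<1$ and i.i.d. standard Gaussian $X_k$. Put $\sigma=\sqrt{2\lambda}$ and $x_k=\sigma x_k^\circ$, where
$$x_k^\circ=(y_k,\ \tau u_{k-1},\ \tau u_{k-2}),\qquad y_k=5u_{k-1}+2u_{k-2}+4u_{k-3}.$$
This is the nilpotent plant
$$A=\begin{bmatrix}0&2/\tau&4/\tau\\0&0&0\\0&1&0\end{bmatrix},\qquad B=\sigma\begin{bmatrix}5\\\tau\\0\end{bmatrix}.$$
For $\sigma\le1$ it satisfies Assumption 1 with $\kappa$ depending only on $\tau$.

First run DMDc with the exact covariances. In the limit $(\tau,\psi)\to(0,1)$, we have
$$y_k=u_{k-1}-2u_k,\qquad y_{k+1}=2y_k+5u_k.$$
Put $h=\mathbb E[x_k^\circ u_k]$. The matrices $P/\sigma^2$ and $P_c=P/\sigma^2-hh^T$ tend to $\operatorname{diag}(5,0,0)$ and $\operatorname{diag}(1,0,0)$. Near this limit each has exactly one eigenvalue above $1/2$. Let $f$ be the leading unit eigenvector of $P_c$.

Now hold $(\tau,\psi)$ near the limit and let $\sigma\to0$. One eigenvalue of $\Gamma$ tends to 1, and the others, divided by $\sigma^2$, tend to those of $P_c$. Thus $r=1$ and $s=2$. The retained eigenvectors of $\Gamma$ are
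$$\big(\sigma h+o(\sigma),\ 1+o(1)\big),\qquad \big(f+o(1),\ -\sigma h^Tf+o(\sigma)\big).$$
Consequently $(\hat A,\hat B/\sigma)$ tends to the coefficients of the regression of $x_{k+1}^\circ$ on $f^Tx_k^\circ$ and $u_k$.

Letting $(\tau,\psi)\to(0,1)$ afterwards, $f$ and $U_r$ tend to the first coordinate vector, with a suitable choice of signs. Hence $(\tilde A,\tilde B/\sigma)\to(2,5)$. The scalar Riccati equation gives $\sigma\tilde F\to-(2-\tfrac12)/5=-0.3$. The characteristic polynomial of $A+B\hat F$ therefore tends to
$$z^3+1.5z^2+0.6z+1.2,$$
whose roots have product of modulus $1.2$.

Fix $(\tau,\psi)$ close enough to $(0,1)$. Both instabilities then hold for all small $\sigma$. No covariance eigenvalue equals $\lambda$, so continuity and the ergodic theorem carry them over to all large $m$. ∎

## 5. Conclusions and Future Work

Given a long enough stationary record of a linear plant under stabilizing feedback and white excitation, the two SVD truncations of DMDc preserve a stability margin independent of order and dimension. At small admissible thresholds, the reduced LQR stabilizes the plant, and so does constrained MPC for stable plants identified in open loop. With a suitable threshold, the LQR attains the minimax rate on each class $\mathcal C_\alpha$. Persistent excitation alone does not give these guarantees.

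The analysis assumes exact full-state measurements. Its constants are not optimized and deteriorate as the experiment approaches instability. The optimal threshold depends on the class, and for MPC we prove stability but not near-optimality. Natural next steps are sensor noise, a data-driven threshold, and a description of the colored excitations for which Theorem 1 remains true.
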